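# Fully Dynamic Coreset Spectral Clustering Without Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Jourdan, Macgregor and Schwartzman (2026) gave a fully dynamic data structure for the kernel form of the Normalised Cut problem. Its update time is $O(\log n)$, and its query time contains the term $kd_{\max}^2\log n$, where $d_{\max}$ is the maximum degree. We remove the dependence on the degree. For loopless graphs on a universe of $N$ nodes with edge weights in $[1,W]$, our worst-case update time is $O(\log N/\log\log N)$. A query chooses the number of clusters $k$, the accuracy $\varepsilon$ and the kernel shift $\sigma\le W$. It obtains an $\varepsilon$-coreset in worst-case time $\mathrm{poly}(k,1/\varepsilon,\log(NW))$. The time to cluster the coreset and label the queried nodes is unchanged, as is the approximation ratio $\alpha\frac{1+\varepsilon}{1-\varepsilon}$, where $\alpha$ is the ratio of the algorithm run on the coreset. The data structure uses $O(N^2)$ memory, and each query succeeds with probability at least $0.9$ against an oblivious adversary.

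## 1. Introduction

The normalised cut objective of a graph is, after scaling and an additive shift, a weighted kernel $k$-means objective (Dhillon et al., 2004). Coreset spectral clustering (Jourdan et al., 2025) uses this to cluster a small weighted sample of the nodes and then give every other node the label of its nearest centroid. When the graph changes, the difficulty is to draw the sample without reading all the nodes.

Write $s=\tilde O(k^2\varepsilon^{-4})$ for the coreset size and $T_{NC}(s,k)$ for the running time of an $\alpha$-approximation algorithm on the coreset. Clustering the coreset and labelling a node set $Y$ takes time
$$\gamma=T_{NC}(s,k)+O\big(s^2+\min\{|Y|s,\mathrm{vol}(Y)\}\big),$$
where $\mathrm{vol}(Y)$ is the total unweighted degree of $Y$. We improve the following result.

**Theorem 1** (Jourdan et al. (2026), informal). *There is a data structure with update time $O(\log n)$ that labels $Y$ consistently with an $\alpha\frac{1+\varepsilon}{1-\varepsilon}$-approximate solution in time $O(kd_{\max}^2\log n+s\log n\log^\star n)+\gamma$.*

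The analysis behind Theorem 1 establishes this ratio for the kernel objective, equation (1) below. Our ratio refers to the same objective.

For this objective, large degrees are the main case. Lemma 1 shows that either *every* $k$-partition achieves the ratio, or $d_{\max}>\varepsilon(n-k)/k$. So for fixed $k$ and $\varepsilon$, the query bound of Theorem 1 is at least quadratic in $n$ whenever the guarantee rules out any partition.

**Dynamic Clustering.** Nodes have names in $[N]$. The graph is undirected, has no loops, and starts empty. An update sets one edge weight to $0$ or to a value in $[1,W]$, where $W\ge2$. A node is *present* if it has an incident edge, and $n$ is the current number of present nodes.

A query specifies $k\le n$, $\varepsilon\in(0,1)$, a set $Y$ of present nodes, and a shift $\sigma\le W$ that makes the current graph kernel positive definite. Any $\sigma>1$ does this, but smaller shifts give stronger guarantees. The sequence of operations is fixed in advance. We use a real RAM with zero-initialised memory and unit-cost elementary functions, floors and random draws. Throughout, $\Lambda=\lceil\log_2(6N^2W^2)\rceil$, and $\tilde O$ hides factors polylogarithmic in $NW/\varepsilon$.

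### 1.1. Our Results

**Theorem 2** (Main result, informal version of Theorem 5). *In the model above, there is a data structure with worst-case update time $O(\log N/\log\log N)$ and worst-case query time*
$$\min\big\{(k\Lambda/\varepsilon)^{O(1)},\ \tilde O(k^2d_{\max}/\varepsilon)\big\}+\gamma .$$
*With probability at least $0.9$, a query labels $Y$ consistently with an $\alpha\frac{1+\varepsilon}{1-\varepsilon}$-approximate solution for the kernel objective.*

The first bound in the minimum is the main contribution. The second shows that our query bound never exceeds that of Theorem 1 by more than polylogarithmic factors, since $k^2d_{\max}/\varepsilon\le kd_{\max}^2+k^3/\varepsilon^2$.

| Data structure | Update time | Query time | $k,\varepsilon$ chosen at query time |
|---|---|---|---|
| **This paper** | $O(\log N/\log\log N)$ | $(k\Lambda/\varepsilon)^{O(1)}+\gamma$ | yes |
| Jourdan et al. (2026) | $O(\log n)$ | $O(kd_{\max}^2\log n)+\tilde O(s)+\gamma$ | yes |
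| Merge&Reduce | $O(\varepsilon^{-4}k^3\log^5n)$ | $\gamma$ | no |
| Static coreset | $O(1)$ | $\tilde O(nk)+\gamma$ | yes |

*Table 1.* All four have the same approximation ratio. The last two rows are baselines from Jourdan et al. (2026).

**Our Approach.** One update can change a degree arbitrarily, and with it a whole row of the kernel. Moreover, $\sigma$ is unknown until the query arrives. We therefore do the geometric work in the background, using neither degrees nor $\sigma$.

From individual edge weights we compute, for every node $x$, a prediction $\beta_x$ of the value that $\sigma d_x$ must have if $x$ lies near a cluster centre. The error $\ln(\sigma d_x/\beta_x)$ then controls the importance of $x$ in the coreset. This error splits into a degree term, a shift term and a background term. A linear sketch lets us combine the three at query time and sample from the result.

The main obstacle is that a small cluster may be visible only through its own internal edges. We find such clusters by computing vertex covers of the sampled edges that contradict the current predictions.

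**Paper Structure.** Section 2 fixes notation, and Section 3 gives the static tools. Section 4 describes and analyses the data structure, and Section 5 lists its limitations. Appendices A–C contain deferred proofs. The formal main theorem is in Appendix D.

### 1.2. Related Work

The closest work is Jourdan et al. (2026). From it we take the problem, the labelling procedure, and the idea of evaluating tree sums only when a query needs them. Laenen and Sun (2024) treat edge insertions under assumptions on the cluster structure. Goranci et al. (2026) maintain polylogarithmic approximations for sparsest cut, a different objective.

Henzinger and Kale (2020) give the general reduction behind Merge&Reduce. In general metrics under point updates, Bhattacharya et al. (2023) and Dupré la Tour et al. (2024) achieve update time $\tilde O(k)$. The former also prove that $\tilde\Omega(k)$ is necessary for a constant approximation with $\tilde O(\mathrm{poly}(k))$ query time. Our update time is independent of $k$ because we use the structure of edge updates.

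We adapt several known techniques:

- layers of geometrically decreasing size (Mettu and Plaxton, 2004);
- background rebuilding (Overmars and van Leeuwen, 1981);
- edge sampling for vertex cover (Chitnis et al., 2016);
- Cauchy sketches (Indyk, 2006), precision sampling (Andoni et al., 2011) and tree search for heavy hitters (Cormode and Muthukrishnan, 2005);
- sensitivity sampling (Feldman and Langberg, 2011), analysed through terminal embeddings as in Braverman et al. (2021).

The exchange step in Lemma 2(b) is the usual monotonicity argument from optimal transport.

## 2. Preliminaries

Let $A=(w_{xy})$ be the adjacency matrix of the present nodes, $d_x=\sum_yw_{xy}$, and $D=\mathrm{diag}(d_x)$. The *graph kernel* is $K=D^{-1}AD^{-1}+\sigma D^{-1}$, with feature map $\phi$. For a set $C$ of at most $k$ centres in feature space, let
$$\mathrm{cost}_x(C)=d_x\min_{c\in C}\|\phi(x)-c\|^2,\qquad \mathrm{cost}(C)=\sum_x\mathrm{cost}_x(C).$$
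Let $\mathrm{OPT}$ be the minimum of $\mathrm{cost}(C)$.

**Definition 1** (Coreset). *An $\varepsilon$-coreset is a reweighted set of nodes whose cost lies in $(1\pm\varepsilon)\,\mathrm{cost}(C)$ for every such $C$.*

**Definition 2** (Kernel objective). *For a partition $\Pi$ into $k$ non-empty parts, $\mathrm{cost}(\Pi)$ is the cost of assigning each node to the weighted centroid of its part.*

The minimum of $\mathrm{cost}(\Pi)$ is also $\mathrm{OPT}$. Let $\mathrm{NC}(\Pi)\in[0,1]$ be the average conductance of the parts. Expanding the squares gives
$$\mathrm{cost}(\Pi)=k\,\mathrm{NC}(\Pi)+\sigma(n-k)-k. \tag{1}$$

**Lemma 1.** *We have $\sigma d_{\max}\ge1$. If $\sigma(n-k)\ge k/\varepsilon$, then every $k$-partition costs at most $\mathrm{OPT}/(1-\varepsilon)$. Otherwise $d_{\max}>\varepsilon(n-k)/k$.*

*Proof.* Let $x$ maximise $d_x$. Since $A+\sigma D$ is positive definite, $w_{xy}\le\sigma\sqrt{d_xd_y}\le\sigma d_x$. Summing over the neighbours of $x$ gives the first claim, which implies the third. By (1), all partition costs lie in $[\sigma(n-k)-k,\ \sigma(n-k)]$, which gives the second. ∎

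**Theorem 3** (Jiang et al., 2024). *Given $n$ weighted points and oracle access to a kernel, one can compute in time $\tilde O(nk)$ a reweighted subset of size $\tilde O(k^2\varepsilon^{-4})$ that is an $\varepsilon$-coreset with probability at least $0.99$.*

**Normalisation.** We round $N$ up to a power of $16$. We also multiply all weights by $3N$, which only rescales feature space and changes no partition cost. Define
$$b_x=d_x\phi(x),\qquad \lambda_x=\ln(\sigma d_x)$$
for present nodes, and $b_x=0$, $\lambda_x=0$ for absent ones. Then $\|b_x\|^2=\sigma d_x$, and $\langle b_x,b_y\rangle=w_{xy}$ for $x\ne y$. By Lemma 1, $1\le\lambda_x\le\Lambda$ for every present node.

## 3. Static Tools for the Graph Kernel

Fix a graph and a query with $k<n$, so that $\mathrm{OPT}>0$. For a vector $c\neq0$ and $p=\sigma c/\|c\|^2$, expanding both sides shows that
$$d_x\|\phi(x)-c\|^2=\sigma\|b_x-p\|^2/\|p\|^2. \tag{2}$$

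Fix an optimal partition and call its parts *classes*. Its centroids $c_i$ are non-zero because $K$ has non-negative entries and a positive diagonal. Put $p_i=\sigma c_i/\|c_i\|^2$, and put $\eta_x=\|b_x-p_i\|/\|p_i\|$ for $x$ in class $i$. The absent nodes form one more class, with $p_0=0$ and $\eta_x=0$. There are $\kappa=k+1$ classes, and by (2),
$$Z:=\sum_x\eta_x^2=\mathrm{OPT}/\sigma .$$
These objects appear only in the analysis.

A node $x$ is *$\theta$-typical* if $\eta_x^2\le\theta$. A pair of distinct nodes $c,c'$ is *$\theta$-tight* if $\|b_c-b_{c'}\|\le3\sqrt\theta\min\{\|b_c\|,\|b_{c'}\|\}$. The *prediction* of this pair for $x$ is
$$T_x(c,c')=w_{xc}+w_{xc'}-w_{cc'} .$$
It is $0$ if $x\in\{c,c'\}$. Otherwise, with $\mu=(b_c+b_{c'})/2$ and $a=\|b_c-b_{c'}\|/2$,
$$T_x(c,c')=\|b_x\|^2-\|b_x-\mu\|^2+a^2. \tag{3}$$

**Lemma 2.** *Let $\theta\le10^{-4}$.*

*(a) If $x\ne y$ are present, $\theta$-typical and in the same class, then $w_{xy}>0$ and $2\ln w_{xy}\ge\lambda_x+\lambda_y-5\theta$.*

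*(b) In a maximum-weight perfect matching of a set of $\theta$-typical nodes, where non-edges have weight $0$, all but at most $\kappa^2$ pairs are $\theta$-tight.*

*(c) If $c,c'$ is $\theta$-tight, then $T_x(c,c')\le e^{4\theta}\|b_x\|^2$ for all $x$. If also $x\notin\{c,c'\}$, and $x$ and $c$ are $\theta$-typical and in the same class, then $T_x(c,c')\ge e^{-14\theta}\|b_x\|^2$.*

*Proof.* Let $r=\sqrt\theta\le0.01$. Typical nodes $x,y$ of class $i$ satisfy
$$\|b_x-b_y\|\le2r\|p_i\|\le2.03\,r\min\{\|b_x\|,\|b_y\|\}. \tag{4}$$

(a) By (4), $w_{xy}\ge\|b_x\|\|b_y\|-\frac12\|b_x-b_y\|^2\ge(1-2.1\theta)\|b_x\|\|b_y\|$. Now take logarithms.

(b) Suppose the matching contains two pairs $xx'$ and $yy'$, where $x,y$ share a class and $x',y'$ share a class. Optimality gives $w_{xx'}+w_{yy'}\ge w_{xy}+w_{x'y'}$. Equivalently,
$$\|b_x-b_{x'}\|^2+\|b_y-b_{y'}\|^2\le\|b_x-b_y\|^2+\|b_{x'}-b_{y'}\|^2 .$$
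By (4), $\|b_x-b_{x'}\|\le2.88\,r\max\{\|b_x\|,\|b_{x'}\|\}$. The smaller norm is therefore at least $0.97$ times the larger, and $xx'$ is tight. So each unordered pair of classes, equal or not, accounts for at most one pair that is not tight.

(c) From $a\le1.5r\|b_c\|\le1.5r(\|\mu\|+a)$ we get $a^2\le3\theta\|\mu\|^2$. For $x\notin\{c,c'\}$, equation (3) gives
$$T_x\le2\|b_x\|\|\mu\|-(1-3\theta)\|\mu\|^2\le\|b_x\|^2/(1-3\theta)\le e^{4\theta}\|b_x\|^2.$$
Under the extra hypotheses, (4) gives $\|b_x-\mu\|\le\|b_x-b_c\|+a\le3.6r\|b_x\|$. Hence $T_x\ge(1-13\theta)\|b_x\|^2\ge e^{-14\theta}\|b_x\|^2$. ∎

The *bucket* $B(x)$ of a present node $x$ consists of the present nodes $y$ with $\lfloor\log_2d_y\rfloor=\lfloor\log_2d_x\rfloor$. There are at most $\Lambda$ buckets.

**Lemma 3.** *For all present $x$ and all $C$, $\ \mathrm{cost}_x(C)\le\big(25/Z+8/|B(x)|\big)\,\mathrm{cost}(C)$.*

*Proof.* Let $r_0=\min_{c\in C}\|c\|$. For every present $y$, the triangle inequality puts $\sqrt{\mathrm{cost}_y(C)}$ within $\sqrt\sigma$ of $r_0\sqrt{d_y}$.

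If $r_0\sqrt{d_x}\le4\sqrt\sigma$, then $\mathrm{cost}_x(C)\le25\sigma\le25\,\mathrm{cost}(C)/Z$. Otherwise $\sqrt{\mathrm{cost}_x(C)}\le1.25\,r_0\sqrt{d_x}$, while every $y\in B(x)$ has $\sqrt{\mathrm{cost}_y(C)}\ge0.45\,r_0\sqrt{d_x}$. Thus $\mathrm{cost}_x(C)\le8\,\mathrm{cost}_y(C)$, and we average over $y$. ∎

The last tool is a standard sampling bound, proved in Appendix A.

**Lemma 4.** *There is $\rho=O(k\varepsilon^{-4}\Lambda^2)$ with the following property. Include each present node $x$ independently with probability $\pi_x>0$ and weight $d_x/\pi_x$. Suppose that for each $x$, either $\pi_x=1$ or $\rho\,\mathrm{cost}_x(C)\le\pi_x\mathrm{cost}(C)$ for all $C$. Then the sample is an $(\varepsilon/3)$-coreset with probability at least $0.99$.*

## 4. Landmark Hierarchies for Dynamic Graph Kernel Coresets

Time is measured in updates. We store the weights in a table and in adjacency lists, and each bucket in an array. Each pair of nodes has an independent uniform *mark* $r_{xy}\in(0,1)$, drawn on first use. Each update is appended, with its time, to a log for each endpoint and to a global log numbered $\min\{\lfloor\log_2(1/r_{xy})\rfloor,\Lambda\}$.

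We also draw two independent vectors $g,g'\in\mathbb R^N$ of independent standard Cauchy variables. They are used only for sampling in Section 4.3.

### 4.1. Computing the Predictions

Let $C_0$ be a sufficiently large absolute constant. We keep one *hierarchy* for each power of two $P$ with $C_0\Lambda\le P\le N^{1/25}$. Its parameters are
$$n_j=N/16^j,\qquad \tau_j=n_j^2/P^{14},\qquad m_j=n_j^2/P^{32},\qquad q=P^{-20}.$$
Its *levels* are $j=0,\dots,L$, where $L$ is the last index with $n_L\ge P^{25}$. A pair is *marked* if $r_{xy}\le q$.

**Schedule.** At every multiple of $\tau_j$, level $j$ starts a computation called a *stage*, which runs in the background during the next $\tau_j$ updates. For $j\ge1$, its *parent* is the level-$(j-1)$ stage whose period ended most recently at its starting time. The output of a stage is never modified. A stage is abandoned if it does not finish in its period or if its parent was abandoned.

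A stage and its ancestors form a *chain*, with starting times $t_0\le\dots\le t_j$. The stage outputs a set $U_j$ of $n_j$ nodes, a list $E_j$ of pairs, and new predictions $\beta^j_x$ for $x\in U_j$. All other nodes implicitly keep $\beta^j_x=\beta^{j-1}_x$, where $\beta^{-1}\equiv1$. A stage reads each weight from the current graph when it needs it.

---

**Algorithm 1: A stage at level $j$**

1. If $j=0$, set $U_0=[N]$ and $F_0=\emptyset$, and go to step 5.
2. List the distinct pairs that are in $E_{j-1}$, or are marked and were updated in $(t_{j-1},t_j]$. Drop the non-edges. Sort the rest by decreasing *violation* $2\ln w_{xy}-\ln\beta^{j-1}_x-\ln\beta^{j-1}_y$.
3. To test a prefix of the list, pick $n_j/2$ nodes greedily, each covering the most uncovered pairs. *Accept* the prefix if at most $m_j$ pairs stay uncovered. By binary search, find an accepted prefix that is the whole list or whose extension by one pair is rejected. Let $F_j$ be its uncovered pairs.
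4. Put the greedy nodes of that prefix in $U_j$. Add every $x$ such that some pair $xc$, with $c$ a landmark of an ancestor, was updated in $(t_{j-1},t_j]$. Pad or truncate $U_j$ to exactly $n_j$ names.
5. Draw a uniform *block* of $P^6$ nodes from $U_j$, and compute a maximum-weight perfect matching of it. Then draw a uniform set of $P^3$ *anchors* from the block. Each anchor $c$ and its partner $c'$ form a *landmark pair*, and both nodes are *landmarks*.
6. For $x\in U_j$, set $\beta^j_x=\max\{1,\max_{(c,c')}T_x(c,c')\}$, using the landmark pairs of this stage.
7. Toss a *scan coin* with success probability $q$ for each pair inside $U_j$. Let $E_j$ consist of $F_j$ and the successful pairs that are edges.
8. Store $U_j$ in sorted order, with the prefix sums of $g_x\ln(\beta^j_x/\beta^{j-1}_x)$ and of $g'_x\ln(\beta^j_x/\beta^{j-1}_x)$.

---

### 4.2. Accuracy of the Predictions

Fix a query at time $t$ with $k<n$. From now on, the notation of Section 3 refers to the graph at time $t$. Let $P$ be the least power of two with $P\ge C_0\kappa\Lambda$, and assume $P^{25}\le N$.

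The query uses the chain of the level-$L$ stage whose period ended most recently. We have $t-t_L<2\tau_L$, $\ t_j-t_{j-1}<2\tau_{j-1}$ and $\tau_{j-1}=256\tau_j$. Therefore
$$t-t_j<3\tau_j . \tag{5}$$

Define
$$\theta_j=P^7Z/n_j,\qquad \Theta_j=10^4\Lambda\theta_j,\qquad u^j_x=\lambda_x-\ln\beta^j_x .$$
Both $\lambda_x$ and $\ln\beta_x^j$ lie in $[0,\Lambda]$, so $|u^j_x|\le\Lambda$. We use the following terms.

- A node is *$j$-typical* if it is $\theta_j$-typical. At most $n_j/P^7$ nodes are not.
- A node $x$ is *$j$-bad* if $|u^j_x|>\Theta_j$.
- A pair is *$j$-stable* if it is not updated in $(t_j,t]$. This does not depend on our random choices. Stage $j$ reads the time-$t$ weight of every $j$-stable pair.
- A node $x$ is *$j$-dirty* if, for some landmark $c$ of level at most $j$, the pair $xc$ is not $j$-stable.
- The *$j$-owner* of $x$ is the largest $i\le j$ with $x\in U_i$.

Imagine that each stage tosses scan coins for all pairs in $[N]$. Let $\Gamma_i$ consist of the $i$-stable pairs whose level-$i$ coin succeeds, together with the marked pairs that are not $i$-stable. Each pair lies in $\Gamma_i$ independently with probability $q$.

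Appendix C proves the following lemma.

**Lemma 5.** *With probability at least $0.99$, no stage of the chain is abandoned, no $U_j$ is truncated, and the following hold for every $j$.*

- *(G1) All nodes of the level-$j$ block are $j$-typical, and all its pairs are $j$-stable. If $\theta_j\le10^{-4}$, then the level-$j$ landmark pairs are $\theta_j$-tight.*
- *(G2) Every class with at least $n_j/P^2$ $j$-typical nodes in $U_j$ contains a level-$j$ anchor. The class of every level-$j$ anchor has at least $n_j/P^5$ $j$-typical nodes.*
- *(G3) At most $n_j/P^2$ updates in $(t_j,t]$ touch a landmark of level at most $j$.*
- *(G4) Among the pairs that are not $j$-stable, at most $m_j$ are marked or have a successful scan coin in the chain.*
- *(G5) For each $i<j$, every set of $n_j/P^2$ nodes spans more than $2m_j$ pairs of $\Gamma_i$.*

We assume these events for the rest of this subsection.

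Suppose $x$ is not $j$-dirty and has $j$-owner $i$. Then **$\beta^j_x$ was computed from time-$t$ weights.** To see this, consider an update after $t_i$ to a pair joining $x$ to a level-$i$ landmark. It would lie in $(t_{h-1},t_h]$ for some $i<h\le j$, and step 4 would have put $x$ in $U_h$, contradicting the choice of $i$. The landmark pairs themselves are stable by (G1).

The next lemma is the core of the analysis.

**Lemma 6.** *For every $j$, at most $n_j/P$ nodes are $j$-bad.*

*Proof.* We use induction on $j$. If $\theta_j>10^{-4}$, then $\Theta_j>\Lambda$ and no node is $j$-bad. So assume $\theta_j\le10^{-4}$. The same bound then holds at all earlier levels.

*Step 1: large violations are retained.* Let $1\le h\le j$. We claim that the prefix chosen at level $h$ contains every listed pair whose computed violation exceeds $2\Theta_{h-1}$.

Consider any prefix consisting of such pairs. By (G4), at most $m_h$ of them are not $h$-stable. For an $h$-stable pair $xy$, Cauchy–Schwarz gives $2\ln w_{xy}\le\lambda_x+\lambda_y$. Its violation is therefore at most $u^{h-1}_x+u^{h-1}_y$, so one endpoint is $(h-1)$-bad. By induction, a set of at most $16n_h/P$ nodes covers all but $m_h$ pairs of the prefix.

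While $f>m_h$ pairs are uncovered, a greedy step thus multiplies $f-m_h$ by at most $1-P/(16n_h)$. There are $n_h/2$ steps and $N^2e^{-P/32}<1$, so the prefix is accepted. Since every such prefix is accepted, the binary search cannot end before the last of these pairs. This proves the claim.

*Step 2: removing exceptional nodes.* Set aside:

- the $j$-dirty nodes, at most $2n_j/P^2$ by (G3);
- the nodes that are not $j$-typical, at most $n_j/P^7$;
- the level-$j$ landmarks, at most $2P^3$;
- the $j$-typical nodes of $U_j$ whose class has no level-$j$ anchor, at most $\kappa n_j/P^2$ by (G2).

Let $x$ be any other node. If $x$ is absent, all its predictions are non-positive, so $\beta^j_x=1$ and $u^j_x=0$. If $x$ is present, Lemma 2(c) and $\lambda_x\ge1$ give $u^j_x\ge-4\theta_j$. If also $x\in U_j$, Lemma 2(c) gives $u^j_x\le14\theta_j$. So every remaining $j$-bad node is present, lies outside $U_j$, and has $u^j_x>\Theta_j$. For $j=0$ there is no such node.

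*Step 3: few bad nodes remain.* Group the remaining $j$-bad nodes by class and $j$-owner. There are at most $\kappa\Lambda$ groups. Suppose a group with owner $i<j$ contains a set $X$ of $n_j/P^2$ nodes.

The predictions of these nodes do not change between levels $i$ and $j$. By Lemma 2(a), every pair in $X$ is an edge at time $t$. At every level $h$ with $i<h\le j$, its violation under time-$t$ weights is at least
$$u^j_x+u^j_y-5\theta_j>\Theta_j>2\Theta_{h-1}.$$

By (G5) and (G4), $X$ spans more than $m_j$ pairs of $\Gamma_i$ that are $j$-stable. Take one such pair.

- If it is $i$-stable, it belongs to $E_i$ and is listed at level $h=i+1$.
- Otherwise it is marked. It is then listed at the level $h\in(i,j]$ for which its last update lies in $(t_{h-1},t_h]$.

In both cases the pair is $h$-stable. By Step 1 it lies in the chosen prefix. It stays uncovered because its endpoints are not in $U_h$, so it lies in $F_h\subseteq E_h$. Repeating this at levels $h+1,\dots,j$ puts it in $F_j$. Hence $|F_j|>m_j$, which contradicts step 3 of Algorithm 1.

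So every group has fewer than $n_j/P^2$ nodes. The number of $j$-bad nodes is at most
$$(2+\kappa+\kappa\Lambda)\,n_j/P^2+n_j/P^7+2P^3\le n_j/P. \qquad∎$$

Write $u=u^L$. For $z>0$, let $\Psi(z)=\sum_x\min\{1,|u_x|/z\}$.

**Lemma 7.** *For every $z>0$, $\ \Psi(z)\le16P^{25}+P^9Z/z$.*

*Proof.* A node with $|u_x|>\Theta_j$ is $j$-bad or lies in some $U_i$ with $i>j$. There are at most $n_j/P+n_j/15\le n_j$ such nodes. In particular, at most $n_L<16P^{25}$ nodes have $|u_x|>\Theta_L$. The sum of $|u_x|$ over all other nodes is at most
$$n_0\Theta_0+\sum_{j=1}^Ln_{j-1}\Theta_j\le16\cdot10^4\Lambda^2P^7Z\le P^9Z. \qquad∎$$

**Lemma 8.** *If $x$ is present, is not $L$-dirty and has $L$-owner $j$, then for all $C$,*
$$\mathrm{cost}_x(C)\le O\Big(\frac{|u_x|}{Z}+\frac{P^7}{n_j}+\frac1{|B(x)|}\Big)\,\mathrm{cost}(C).$$

*Proof.* If $\theta_j>10^{-4}$ or $|u_x|>0.01$, then $1/Z=O(P^7/n_j+|u_x|/Z)$, and Lemma 3 suffices.

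Otherwise $\beta^L_x>1$, because $\lambda_x\ge1$. So $\beta^L_x=T_x(c,c')$ for a $\theta_j$-tight landmark pair with anchor $c$ and $x\notin\{c,c'\}$. Let $r=\sqrt{\theta_j}$. By (3),
$$\|b_x-\mu\|^2=(1-e^{-u_x})\|b_x\|^2+a^2\le|u_x|\,\|b_x\|^2+a^2.$$
Hence $\|b_x-b_c\|\le\sqrt{|u_x|}\,\|b_x\|+3r\|b_c\|$. In particular $\|b_x\|\le1.15\|b_c\|$, so $c$ is present.

Let $y$ be a $j$-typical node in the class of $c$. By (4), we have $d_x\le2d_y$ and $\|b_x-b_y\|\le(1.2\sqrt{|u_x|}+6r)\|b_y\|$. Apply (2) to the centre $\phi(y)$, for which $p=b_y$:
$$\mathrm{cost}_x(C)\le2d_x\|\phi(x)-\phi(y)\|^2+4\,\mathrm{cost}_y(C)\le O\big(\sigma(|u_x|+\theta_j)\big)+4\,\mathrm{cost}_y(C).$$
By (G2) there are at least $n_j/P^5$ choices of $y$. Average over them and use $\sigma\le\mathrm{cost}(C)/Z$. ∎

### 4.3. Extracting a Coreset

We keep a fixed tree of fan-out $\log_2N$ whose leaves are the names in $[N]$, in order. Each tree vertex $v$ represents an interval of names. It stores $\sum g_x\ln d_x$ and $\sum g_x$ over the present nodes in that interval, and the same sums for $g'$.

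Given $\sigma$ and the prefix sums from step 8, we can evaluate
$$G(v)=\sum_{x\in v}g_xu_x\qquad\text{and}\qquad G'(v)=\sum_{x\in v}g'_xu_x$$
in $O(\Lambda^2)$ time. No stage branches on $g$ or $g'$, so both vectors are independent of the sets $U_j$ and of $u$.

For $z\ge0$, define
$$X_z=\{x:\ u_x\ne0,\ |u_x|\max\{1,|g_x|\}\ge z\}.$$
Given $u$, nodes belong to $X_z$ independently. A node with $u_x\neq0$ belongs with probability $1$ if $|u_x|\ge z$. Otherwise it belongs with probability $\frac2\pi\arctan(|u_x|/z)\ge|u_x|/(2z)$.

Appendix B proves the following lemma.

**Lemma 9.** *Fix $u$. Suppose we know a number $\Psi^*\ge1$ such that $\Psi(z^*)\le\Psi^*$ for some unknown $z^*>0$. In worst-case time $(\Lambda\Psi^*)^{O(1)}$ we can compute a threshold $\zeta\ge0$, depending only on $u$, $g'$ and $\Psi^*$, and a set of nodes. With probability at least $0.95$, we have $\zeta\le z^*$ and the set equals $X_\zeta$.*

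**Theorem 4.** *Given $k,\varepsilon,\sigma$, the data structure returns a weighted set of $\tilde O(k^2\varepsilon^{-4})$ nodes in worst-case time $(k\Lambda/\varepsilon)^{O(1)}$. With probability at least $0.9$, this set is an $\varepsilon$-coreset for the current graph kernel.*

*Proof.* If $n=k$ or $N<P^{25}$, apply Theorem 3 to all present nodes.

Otherwise let $\rho'=P^8\rho$ and $z^*=Z/\rho'$. By Lemma 7, we may apply Lemma 9 with $\Psi^*=16P^{25}+P^9\rho'$. Take the present nodes chosen by at least one of the following independent rules.

1. Choose every endpoint of an update in $(t_L,t]$. There are $O(P^{36})$ of these, and they include all $L$-dirty nodes.
2. Choose $X_\zeta$.
3. For each $j$, choose each node of $U_j$ with probability $\min\{1,\rho'/n_j\}$.
4. Choose each present node $x$ with probability $\min\{1,\rho'/|B(x)|\}$.

Rules 3 and 4 choose at most $2\Lambda\rho'$ nodes in expectation. We run them by geometric skips through the stored arrays, and give up after $200\Lambda\rho'$ nodes. The overall inclusion probability $\pi_x$ of a chosen node can be computed in $O(\Lambda^2)$ time.

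Condition on a chain satisfying Lemma 5 and on a value $\zeta\le z^*$. Nodes are then chosen independently. If $\pi_x<1$, then $x$ is not $L$-dirty, and with $j$ its $L$-owner,
$$\pi_x\ge\rho'\max\Big\{\frac{|u_x|}{2Z},\frac1{n_j},\frac1{|B(x)|}\Big\}\ge\rho P\max\Big\{\frac{|u_x|}{Z},\frac{P^7}{n_j},\frac1{|B(x)|}\Big\}.$$
By Lemma 8, the hypothesis of Lemma 4 holds when $C_0$ is large. Applying Theorem 3 with accuracy $\varepsilon/3$ to the reweighted sample gives an $\varepsilon$-coreset.

The failure probabilities are $0.05$ for Lemma 9, and $0.01$ each for Lemma 5, giving up, Lemma 4 and Theorem 3. They sum to less than $0.1$. On a detected failure we return any $k$ present nodes. ∎

## 5. Limitations

The improvement is asymptotic. The exponent in $(k\Lambda/\varepsilon)^{O(1)}$ is large, we have not optimised it, and we report no experiments. The data structure of Jourdan et al. (2026) is much simpler and uses linear space. It needs neither the bounds $N$ and $W$ nor randomness that persists between queries. Our update bound is smaller than theirs when $N$ is polynomial in $n$.

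By (1), our ratio carries over to the average conductance $\mathrm{NC}$ when $\sigma(n-k)\le k$. For larger shifts it gives a bound on $\mathrm{NC}$ with an additive term, and we claim no purely multiplicative one.

## A. Sensitivity Sampling

*Proof of Lemma 4.* Let $\varepsilon'=\varepsilon/30$. Each centre can be replaced by a point of $\mathbb R^{n+1}$ with the same distances to the data. Narayanan and Nelson (2019, Theorem 1.1) then give a map $f$ into $\mathbb R^\nu$, with $\nu=O(\varepsilon^{-2}\log n)$, such that
$$\|\phi(x)-c\|^2\le\|f(\phi(x))-f(c)\|^2\le(1+\varepsilon')\|\phi(x)-c\|^2$$
for every node $x$ and every point $c$. Write $y_x=f(\phi(x))$, and write $\mathrm{cost}'$ for costs measured after applying $f$.

Nodes with $\pi_x=1$ cause no sampling error. For every other node, $\mathrm{cost}'_x(C)/\pi_x\le2\,\mathrm{cost}(C)/\rho$. Consider the sets
$$Q(C,z)=\{x:\ \pi_x<1,\ \mathrm{cost}'_x(C)/\pi_x>z\}.$$
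Each is cut out by at most $k$ halfspaces from the lifted points $\frac{d_x}{\pi_x}(\|y_x\|^2,y_x,1)\in\mathbb R^{\nu+2}$. By Sauer's lemma there are at most $(n+1)^{k(\nu+3)}$ such sets.

Let $\pi(Q)=\sum_{x\in Q}\pi_x$. By Bernstein's inequality, the number of sampled nodes in $Q$ differs from $\pi(Q)$ by more than $\varepsilon'\pi(Q)+a$ with probability at most $2e^{-\varepsilon'a/3}$. For a suitable $a=O(k\nu\log n/\varepsilon)$, with probability $0.99$ this happens for no $Q$.

Integrate over $0\le z\le2\,\mathrm{cost}(C)/\rho$. The weighted embedded cost of the sample differs from $\mathrm{cost}'(C)$ by at most $\varepsilon'\mathrm{cost}'(C)+2a\,\mathrm{cost}(C)/\rho$. Take $\rho\ge2a/\varepsilon'$ and undo the embedding. The relative error is at most $4\varepsilon'\le\varepsilon/3$. ∎

## B. Sampling Trees With Signed Contributions

*Proof of Lemma 9.* The tree has at most $\Lambda$ layers. For $z>0$ and $0<\delta\le1$ we use two facts, which hold equally for $g'$.

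**(i)** *The expected number of tree vertices with $|G(v)|\ge\delta z$ is at most $\Lambda\Psi(z)/\delta$.*

Indeed, $G(v)$ is Cauchy with scale $\sum_{x\in v}|u_x|$. The probability for $v$ is therefore at most
$$\min\Big\{1,\sum_{x\in v}\frac{|u_x|}{\delta z}\Big\}\le\frac1\delta\sum_{x\in v}\min\Big\{1,\frac{|u_x|}z\Big\}.$$

**(ii)** *With probability at least $1-\delta\Lambda\Psi(z)$, every vertex on a path from the root to a leaf in $X_z$ has $|G(v)|\ge\delta z$.*

Fix $x\in v$ with $u_x\ne0$, and condition on all coordinates of $g$ except $g_x$. The density of $g_xu_x$ at $\xi$ is $|u_x|/(\pi(u_x^2+\xi^2))$. On the values $\xi$ for which $x\in X_z$, this is at most $\min\{1,|u_x|/z\}/(\pi z)$. The event $|G(v)|<\delta z$ confines $\xi$ to an interval of length $2\delta z$. So both events occur with probability at most $\delta\min\{1,|u_x|/z\}$. Summing over $x$ and $v$ proves (ii).

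**Choosing the threshold.** Let $R=\lceil100\Lambda\Psi^*\rceil$. Call an unvisited vertex *available* if it is the root or its parent has been visited. Repeatedly visit the available vertex with the largest $|G'(v)|$. Stop after $R+1$ visits, or earlier if no available vertex has a non-zero value.

If we stop early, then almost surely we have visited every leaf in the support of $u$. We return that support and $\zeta=0$.

Otherwise, let $\zeta>0$ be the smallest value visited. By (i) with $\delta=1$ and Markov's inequality, with probability $0.99$ at most $R$ vertices have value at least $z^*$. In that case $\zeta<z^*$.

We next show that $\Psi(\zeta)\le R':=10^4\Lambda R^2$, except with probability $0.02$. This is immediate if $u$ has at most $10R$ non-zero entries. Otherwise, by continuity, choose $z_0$ with $\Psi(z_0)=10R$, and let $\delta_0=1/(1000\Lambda R)$.

The set $X_{z_0}$, defined using $g'$, has expected size at least $5R$. By a Chernoff bound it has more than $R$ members with probability $0.99$. By (ii), with probability $0.99$ all of them are reachable through vertices of value at least $\delta_0z_0$. When both events occur, the first $R+1$ visited vertices all have at least this value. Thus $\zeta\ge\delta_0z_0$ and $\Psi(\zeta)\le\Psi(z_0)/\delta_0=R'$.

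**Listing the sample.** Let $\delta=1/(100\Lambda R')$. Visit all vertices reachable from the root through vertices with $|G(v)|\ge\delta\zeta$, giving up after $100\Lambda R'/\delta$ visits. Return the visited leaves that belong to $X_\zeta$.

Since $\zeta$ is independent of $g$, facts (i) and (ii) apply with $z=\zeta$. They show that we return all of $X_\zeta$ except with probability $0.02$. The total failure probability is at most $0.05$. Each visit evaluates at most $\Lambda$ children, so the running time is $(\Lambda\Psi^*)^{O(1)}$. ∎

## C. Running Time Calculations

**Updates.** The weight table, adjacency lists, buckets and logs take $O(1)$ time per update. The tree sums change along two paths of length $O(\log N/\log\log N)$. Across all hierarchies and levels, at most $\Lambda^2$ stages are running. Each update advances one of them by one step, in cyclic order. A level-$j$ stage therefore receives at least $\lfloor\tau_j/\Lambda^2\rfloor$ steps.

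**Initialisation and memory.** We regard the graph as empty at all times up to $0$. By (5), each level needs only $O(1)$ stages whose periods end by time $0$. On the empty graph all predictions equal $1$, all lists are empty and every perfect matching is optimal. Each such stage can thus be written down in $O(N)$ time, and initialisation takes $O(N\Lambda^2)$ time.

Again by (5), we need only the last $O(1)$ stages of each level and the log entries of the last $3N^2$ updates. Recycling the rest keeps the memory at $O(N^2)$ words.

*Proof of Lemma 5.* For the analysis, let abandoned stages run to completion, with the graph frozen after time $t$, so that all objects are defined. We add one more event.

- (G6) The updates to marked pairs in $(t_j,t]$ and the successful level-$j$ scan coins inside $U_j$ number at most $Pqn_j^2$ in total.

We show that each event fails at a given level with probability $O(1/P)$. A union bound then gives failure probability $O(\Lambda/P)\le0.01$. Given $U_j$, both the block and the set of anchors are uniform subsets of it.

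(G1) The block contains a node that is not $j$-typical with probability at most $P^6/P^7$. By (5), it contains a pair that is not $j$-stable with probability at most $3\tau_j(P^6/n_j)^2=3/P^2$. If neither happens and $\theta_j\le10^{-4}$, Lemma 2(b) applies. Some anchor then lies in a pair that is not tight with probability at most $P^3\cdot2\kappa^2/P^6\le2/P$.

(G2) Some class with at least $n_j/P^2$ $j$-typical nodes in $U_j$ is missed with probability at most $\kappa e^{-P}$. Some anchor is a $j$-typical node of a class with fewer than $n_j/P^5$ such nodes with probability at most $P^3\kappa/P^5$. Anchors that are not $j$-typical were covered under (G1).

(G3) The expected count is at most $3\tau_j\sum_{i\le j}2P^6/n_i\le7n_j/P^8$. Apply Markov's inequality.

(G4) The expected count is at most $3\tau_j(\Lambda+1)q=3(\Lambda+1)m_j/P^2$. Apply Markov's inequality.

(G5) Let $a=n_j/P^2$, so that $qa\ge P^3$. A fixed set of $a$ nodes spans at least $qa^2/3$ pairs of $\Gamma_i$ in expectation. Half of this quantity exceeds $2m_j$. By a Chernoff bound, the set fails with probability at most $e^{-qa^2/24}\le e^{-aP^3/24}$. Take a union bound over at most $\Lambda N^a$ choices of $i$ and the set.

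(G6) The expected count is at most $3q\tau_j+qn_j^2/2\le qn_j^2$. Apply Markov's inequality.

Now assume all these events. By (G3) at level $j-1$, step 4 collects at most $n_j/2+32n_j/P^2\le n_j$ nodes, so nothing is truncated.

It remains to bound the work of stage $j$. Logs are read backwards, down to time $t_{j-1}$.

- By (G6), step 2 handles $O(m_{j-1}+Pqn_{j-1}^2)=O(n_j^2/P^{19})$ entries.
- Looking up predictions, sorting, and the $O(\Lambda)$ greedy tests with a heap cost $O(\Lambda^2)$ per entry and per node of $U_j$.
- By (G3), step 4 reads $O(n_j)$ log entries.
- The matching takes $O(P^{18})$ time with a cubic algorithm.
- Step 6 takes $O(n_jP^3)$ time.
- Step 7 uses geometric skips, so by (G6) it takes $O(n_j^2/P^{19})$ time.

Since $n_j\ge P^{25}$, the total is $O(\Lambda^2n_j^2/P^{19})$. Since $P\ge C_0\Lambda$, this is less than the $\lfloor n_j^2/(P^{14}\Lambda^2)\rfloor$ available steps. So no stage of the chain is abandoned. ∎

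## D. Formal Statement of the Main Result

As in coreset spectral clustering, the black box partitions the coreset. We require it to be an $\alpha$-approximation for weighted kernel $k$-means. This is the trace form of normalised cut on the coreset graph, with the coreset weights in the role of degrees.

**Theorem 5** (Main result, formal). *Consider an initially empty, undirected, loopless graph on the names $[N]$, with edge weights in $[1,W]$, under a sequence of updates and queries fixed in advance. On the real RAM of Section 1, there is a randomised data structure with $O(N\Lambda^2)$ initialisation time, $O(N^2)$ memory and worst-case update time $O(\log N/\log\log N)$.*

*A query specifies $k\le n$, $\varepsilon\in(0,1)$, a set $Y$ of present nodes, and a shift $\sigma\le W$ for which the current graph kernel is positive definite. It takes worst-case time*
$$\min\big\{(k\Lambda/\varepsilon)^{O(1)},\ \tilde O(k^2d_{\max}/\varepsilon)\big\}+T_{NC}(s,k)+O\big(s^2+\min\{|Y|s,\mathrm{vol}(Y)\}\big),$$
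*where $s=\tilde O(k^2\varepsilon^{-4})$. With probability at least $0.9$, the returned labels agree on $Y$ with a partition $\Pi$ of the present nodes into $k$ non-empty parts such that*
$$\mathrm{cost}(\Pi)\le\alpha\,\frac{1+\varepsilon}{1-\varepsilon}\,\mathrm{OPT}.$$

*Proof.* Appendix C gives the bounds on initialisation, memory and updates.

If $\sigma(n-k)\ge k/\varepsilon$, make $k-1$ nodes singletons and give all others one label. Lemma 1 gives the ratio.

Otherwise $n<2kd_{\max}/\varepsilon$ by Lemma 1. Compute a coreset $S$ either by Theorem 4 or by applying Theorem 3 to all present nodes, whichever has the smaller time bound. Run the black box on $S$, using singletons if $|S|\le k$, and let $C$ be the centroids of the resulting parts.

We label nodes as in Jourdan et al. (2026). The norms of the centroids take $O(s^2)$ time to compute. The inner product of $\phi(x)$ with a centroid is non-negative. It is zero unless the centroid's part contains $x$ or a neighbour of $x$. A nearest centroid is therefore one of these or one of minimum norm, and can be found in $O(\min\{s,\mathrm{vol}(\{x\})\})$ time.

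To obtain exactly $k$ parts, first label $S$ and discard the centroids that attract no node of $S$. This leaves the coreset cost unchanged. Keep one attracted node for each of the $k'$ remaining centroids, and make $k-k'$ other present nodes singletons. Assign every other node to a nearest remaining centroid. This defines $\Pi$, and we compute its labels only on $Y$.

Neither splitting off singletons nor moving centres to centroids increases the cost. Write $\mathrm{cost}_S$ and $\mathrm{OPT}_S$ for the cost and the optimum on the coreset. Then
$$\mathrm{cost}(\Pi)\le\mathrm{cost}(C)\le\frac{\mathrm{cost}_S(C)}{1-\varepsilon}\le\frac{\alpha\,\mathrm{OPT}_S}{1-\varepsilon}\le\alpha\,\frac{1+\varepsilon}{1-\varepsilon}\,\mathrm{OPT}. \qquad∎$$
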